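\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\tr}{tr}

\title{Identifiability under Transcendental Regularization:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{fokoue2026} penalizes the likelihood of a finite mixture by a logarithmic barrier on the Hellinger affinities of its components. The main theorem of that paper asserts that, for a small penalty weight $\lambda$, the population objective has a unique maximizer up to labels and that this maximizer is the true parameter $\theta_0$. The theorem cannot be proved as printed: we give a counterexample to each assertion. We then prove a corrected theorem from one comparison inequality and convexity on one ball. For an identifiable mixture of the right order with nonsingular information $I$, and under a compactness condition, the maximizer is unique and equals $\theta_0-\lambda I^{-1}g+o(\lambda)$, where $g$ is the gradient of the penalty at $\theta_0$. It equals $\theta_0$ exactly when $g=0$. The hypotheses are verified for all Gaussian mixtures of the right order, with unrestricted covariances. One further union bound gives a corrected form of the companion theorem on consistency and asymptotic normality, whose printed form is also false.
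\end{abstract}

\section{Introduction}
\label{sec:introduction}

The likelihood of a finite mixture degenerates when two components merge or when one of them shrinks onto an observation \citep{day1969}. As a remedy, \citet{fokoue2026} proposed the Transcendental Algorithm for Mixtures of Distributions (TAMD), which subtracts a barrier $\lambda\RT$ from the average log-likelihood. The statistical theory of TAMD rests on Theorem~1 of that paper (population identifiability), which we take as its main theorem. For a well-specified mixture and all small $\lambda>0$, it makes two claims:
\begin{itemize}
\item[(U)] $\E\log p_\theta(X)-\lambda\RT(\theta)$ has a unique maximizer up to labels;
\item[(E)] this maximizer is the true parameter $\theta_0$.
\end{itemize}
Theorem~2 of that paper deduces that the sample maximizer is consistent and efficient whenever $\lambda_n\downarrow0$ and $n\lambda_n\to\infty$.

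Claim (E) is false already for two normal components of unit variance. Claim (U) is false under the printed assumptions, but becomes true under the hypotheses that its printed proof invokes. This article makes four contributions.
\begin{enumerate}[label=(\roman*)]
\item We give a short proof of (U) under those hypotheses, with a necessary and sufficient condition for (E).
\item We obtain from the same argument and a union bound the consistency and the correct limit law of the sample maximizer.
\item We verify the hypotheses for Gaussian mixtures from first principles.
\item We show by explicit examples why the printed statements have to change.
\end{enumerate}

\paragraph{The idea of the proof.}
Let $D(\theta)$ be the Kullback--Leibler divergence of $p_\theta$ from the truth. A parameter that scores at least as well as $\theta_0$ satisfies
\begin{equation}\label{eq:basic}
D(\theta)+\lambda\RT(\theta)\le\lambda\RT(\theta_0).
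\end{equation}
Both terms on the left are nonnegative, so $p_\theta$ is close to the true density, and hence $\theta$ is close to a relabeling of $\theta_0$. Near $\theta_0$ the function $D+\lambda\RT$ is strictly convex. This yields existence, uniqueness and the location of the maximizer together. The argument does not use analyticity, the blow-up of the separation and weight barriers, or curvature away from $\theta_0$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:definition} fixes the setting. The theorems are stated in Section~\ref{sec:theory} and applied to Gaussians in Section~\ref{sec:gaussian}. Section~\ref{sec:examples} contains the counterexamples and Section~\ref{sec:discussion} the limitations. All remaining proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

We know of no proof or correction of the two TAMD theorems other than the original argument. Our tools come from three classical sources.

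\subsection{Likelihood and identifiability}
Deducing consistency from compactness and identifiability goes back to \citet{wald1949} and \citet{kiefer1956}. \citet{redner1981} treats convergence up to labels, and \citet{chen2017} gives streamlined versions of these proofs. Identifiability of Gaussian mixtures is due to \citet{teicher1963} and \citet{yakowitz1968}, whose tail comparison we reuse. Nonsingularity of the information of a mixture is a separate property, studied as first-order identifiability by \citet{ho2015,ho2016}.

\subsection{Penalized and Bayesian approaches}
The closest results for samples are those of \citet{chen2008} and \citet{chen2009}, who prove consistency and efficiency for normal mixtures with a penalty on small covariances. Their proofs count the observations near a collapsing component and distinguish cases according to which components collapse. We borrow the term $\tr\Sigma^{-1}$ from the penalty of \citet{chen2009}, but use a single union bound in place of the counting. That bound combines the square-root likelihood ratio argument of \citet{barron1991} with upper brackets as in \citet{barron1999}; see \citet{chatterjee2014} for related work on uncountable models. The affinity barrier corresponds to the Hellinger repulsive priors of \citet{fuquene2019} and \citet{hayashida2026}.

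\subsection{Perturbation of minimizers}
Inequality~\eqref{eq:basic} is the usual first step in the analysis of Tikhonov regularization \citep{engl1996}. The first-order displacement of a nondegenerate minimum is standard sensitivity analysis \citep{fiacco1976}. Limit laws shifted by a penalty of order $n^{-1/2}$ appear in \citet{knight2000}.

\paragraph{Summary.}
None of these devices is new. Our contribution consists of the counterexamples, the corrected statements, and an arrangement in which the population and sample theorems share one short proof.

\section{Definition of the Problem}
\label{sec:definition}

\subsection{Model and notation}
Let $f(\cdot;\eta)$, $\eta\in\Theta\subset\R^d$, be probability densities with respect to a measure $\nu$, which we omit from integrals. Let $\Omega_K$ be the set of $\theta=(\pi,\eta_{1:K})$ with positive weights summing to one and pairwise distinct $\eta_k\in\Theta$. Write
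\[
p_\theta=\sum_{k=1}^K\pi_kf(\cdot;\eta_k),\qquad
G_\theta=\sum_{k=1}^K\pi_k\delta_{\eta_k},\qquad
\A(\eta,\eta')=\int\sqrt{f(\cdot;\eta)f(\cdot;\eta')}
\]
for the mixture density, the mixing measure and the Hellinger affinity. Derivatives in $\theta$ are taken in the coordinates $(\pi_1,\dots,\pi_{K-1},\eta_{1:K})$.

The observations $X,X_1,X_2,\dots$ are independent with density $p_0=p_{\theta_0}$, where $\theta_0\in\Omega_{K_0}$ and $K_0\le K$. Put
\[
D(\theta)=\E\log\frac{p_0(X)}{p_\theta(X)},\qquad \rho(\theta)=\int\sqrt{p_\theta p_0}.
\]
The inequality $-\log y\ge2(1-\sqrt y)$ gives
\begin{equation}\label{eq:hellinger}
D(\theta)\ge2-2\rho(\theta)=\|\sqrt{p_\theta}-\sqrt{p_0}\|_2^2.
\end{equation}

\subsection{Penalty and objectives}
Fix $\lambda_{\mathrm{wt}},\lambda_{\mathrm{sc}}\ge0$ and $\varphi:\Theta\to[0,\infty)$. A continuous coercive $\varphi$ is bounded below, so nonnegativity is only a normalization. The TAMD penalty is
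\[
\RT(\theta)=-\sum_{i<j}\log\bigl(1-\A(\eta_i,\eta_j)\bigr)
-\lambda_{\mathrm{wt}}\sum_k\log\pi_k+\lambda_{\mathrm{sc}}\sum_k\varphi(\eta_k).
\]
Each of its three parts is nonnegative and invariant under relabeling. It is infinite when two components coincide, so nothing is lost by working on $\Omega_K$. The objectives are
\[
\J(\theta)=\E\log p_\theta(X)-\lambda\RT(\theta),\qquad
\J_n(\theta)=\frac1n\sum_{i=1}^n\log p_\theta(X_i)-\lambda_n\RT(\theta).
\]

\begin{assumption}[Population]\label{ass:pop}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item (Model) Each map $\eta\mapsto f(x;\eta)$ is continuous, distinct $\eta$ give distinct laws, the true components $\eta_{0j}$ are interior to $\Theta$, and $\E|\log p_0(X)|<\infty$.
\item (Identifiability) $G_{\theta_0}$ is the only mixing measure with at most $K$ atoms whose density is $p_0$ almost everywhere.
\item (Nonsingularity) $K=K_0$, the functions $D$ and $\RT$ are $C^2$ near $\theta_0$, and the information $I=\nabla^2D(\theta_0)$ is positive definite.
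\item (No escape) At least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\lambda_{\mathrm{sc}}>0$, and each set $\{\varphi\le c\}$ lies in a compact subset of $\Theta$;
\item each set $\{\eta:\A(\eta,\eta_{0j})\ge c\}$ with $c>0$ lies in a compact subset of $\Theta$.
\end{enumerate}
\end{enumerate}
\end{assumption}

The printed assumptions of \citet{fokoue2026} ask for identifiability and nonsingular information of the component family. The printed proof uses these properties for the mixture, together with a smooth and coercive penalty. Conditions (ii), (iii) and (iv)(a) make this explicit. We add the alternative (iv)(b) because the Gaussian $\varphi$ suggested in that paper stays bounded as a covariance becomes singular.

\begin{assumption}[Sample]\label{ass:sample}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item (Tuning) $\lambda_n>0$, $\lambda_n\to0$ and $n\lambda_n\to\infty$.
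\item (Envelopes) For each $\varepsilon>0$ there is $c<\infty$ with the following property. For every integer $m\ge1$ there are at most $e^{cm}$ functions, each of integral at most $1+\varepsilon$, such that every $f(\cdot;\eta)$ with $\lambda_{\mathrm{sc}}\varphi(\eta)\le m$ lies pointwise below one of them.
\item (Score) On a ball about $\theta_0$, the function $\log p_\theta(X)$ is almost surely $C^2$, with first and second derivatives bounded by an integrable function of $X$. The score $s(X)=\nabla\log p_\theta(X)|_{\theta_0}$ has mean zero and covariance $I$.
\end{enumerate}
\end{assumption}

\section{Main theoretical results}
\label{sec:theory}

Write $g=\nabla\RT(\theta_0)$.

\begin{theorem}[Population identifiability, corrected]\label{thm:pop}
Under Assumption~\ref{ass:pop} there is $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, the objective $\J$ has a unique maximizer $\theta_\lambda$ up to labels. With a suitable labeling,
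\[
\theta_\lambda=\theta_0-\lambda I^{-1}g+o(\lambda)\qquad(\lambda\downarrow0).
\]
For each such $\lambda$, we have $\theta_\lambda=\theta_0$ if and only if $g=0$.
\end{theorem}

The condition $g=0$ is restrictive. Since $\partial\RT/\partial\pi_k=\lambda_{\mathrm{wt}}(1/\pi_K-1/\pi_k)$, it fails whenever $\lambda_{\mathrm{wt}}>0$ and the true weights are not all equal.

\begin{theorem}[Consistency and asymptotics, corrected]\label{thm:sample}
Suppose Assumption~\ref{ass:pop}(i), (ii), (iv)(b) and Assumption~\ref{ass:sample}(i), (ii) hold for a fixed $K\ge K_0$.
\begin{enumerate}[label=(\alph*)]
\item Almost surely, every sequence of maximizers $\hat\theta_n$ of $\J_n$ satisfies $G_{\hat\theta_n}\to G_{\theta_0}$ weakly.
\item Suppose also Assumptions~\ref{ass:pop}(iii) and~\ref{ass:sample}(iii). Almost surely, $\J_n$ has a unique maximizer up to labels for all large $n$. With a suitable labeling, $\hat\theta_n\to\theta_0$ and
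\begin{equation}\label{eq:expansion}
\hat\theta_n-\theta_0=H_n^{-1}\Bigl(\frac1n\sum_{i=1}^ns(X_i)-\lambda_ng\Bigr),\qquad H_n\to I.
\end{equation}
If $\sqrt n\lambda_ng\to v$, then $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow\N(-I^{-1}v,I^{-1})$. The centered limit $\N(0,I^{-1})$ holds if and only if $\sqrt n\lambda_ng\to0$.
\end{enumerate}
\end{theorem}

\section{Gaussian specialization}
\label{sec:gaussian}

Let $f(\cdot;\mu,\Sigma)$ be the normal density on $\R^q$, with $\mu\in\R^q$ and $\Sigma\succ0$ unrestricted. Take
\[
\varphi(\mu,\Sigma)=\alpha\|\mu\|^2+\beta\|\Sigma\|_F^2+\gamma\tr\Sigma^{-1},\qquad\alpha,\beta,\gamma\ge0.
\]
The choice in \citet{fokoue2026} is $\gamma=0$.

\begin{proposition}[Gaussian mixtures]\label{prop:gauss}
For every $\theta_0\in\Omega_{K_0}$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{ass:pop}(i), (ii) and (iv)(b) are satisfied for every $K\ge K_0$.
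\item Assumptions~\ref{ass:pop}(iii) and~\ref{ass:sample}(iii) are satisfied when $K=K_0$.
\item Assumption~\ref{ass:sample}(ii) is satisfied when $\alpha,\beta,\gamma,\lambda_{\mathrm{sc}}>0$.
\end{enumerate}
The same is true of the location family with a known common covariance, for which (c) needs only $\alpha,\lambda_{\mathrm{sc}}>0$.
\end{proposition}

Thus Theorem~\ref{thm:pop} holds for every Gaussian mixture fitted with the right order, with the original penalty and any $\lambda_{\mathrm{wt}},\lambda_{\mathrm{sc}}\ge0$.

\section{Counterexamples}
\label{sec:examples}

\subsection{Exact Recovery Fails for Every Penalty Weight}
\label{ex:bias}
Take the family $\N(\mu,1)$ with $\varphi(\mu)=\mu^2$, $K=K_0=2$, and true law $\half\N(0,1)+\half\N(1,1)$. All the printed assumptions hold. Move the first mean from $0$ to $-t$, and call the new parameter $\theta(t)$. Convexity of the divergence gives $0\le D(\theta(t))\le t^2/4$. The scale term grows by $\lambda_{\mathrm{sc}}t^2$, the weight term is unchanged, and the separation barrier equals $-\log(1-e^{-(1+t)^2/8})$. Therefore
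\[
\J(\theta(t))-\J(\theta_0)=\frac{\lambda t}{4(e^{1/8}-1)}+O(t^2).
\]
For every $\lambda>0$, the truth is not even a local maximizer. This refutes (E).

\subsection{Uniqueness Needs the Information of the Mixture}
\label{ex:unique}
Let the sample space be the disjoint union of a plane and a line. For $\eta=(a,b)\in\R^2$, let $f(\cdot;\eta)$ be half the density of $\N((a,b^3),\Id)$ on the plane and half the density of $\N(b,1)$ on the line. This family is analytic, with nonsingular information $\half\operatorname{diag}(1,1+9b^4)$. All its finite mixtures are identifiable, because Gaussian mixtures are and $(a,b)\mapsto(a,b^3)$ is injective. Take $\varphi=a^2+b^4$, $\lambda_{\mathrm{wt}}=\lambda_{\mathrm{sc}}=1$, $K=K_0=2$, and true components $(\pm1,0)$ with equal weights. Then $\J$ is invariant under the reflection $(b_1,b_2)\mapsto(-b_1,-b_2)$.

No point of $\Omega_2$ with $b_1=b_2=0$ is a maximizer. To see this, keep its $\pi_k$ and $a_k$ fixed and put $(b_1,b_2)=(\pi_2t,-\pi_1t)$. Both parts of $D$ are smooth in the Gaussian means (Appendix~\ref{app:gauss}). On the plane the means move by $O(t^3)$, so that part changes by $O(t^3)$. On the line the mixture equals the true law at $t=0$, and its score in $t$ at an observation $y$ is $\pi_1\pi_2y-\pi_2\pi_1y=0$. That part of $D$ therefore has vanishing first and second derivatives at $0$. The scale term changes by $O(t^4)$. But the affinity is
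\[
\half e^{-\{(a_1-a_2)^2+O(t^6)\}/8}+\half e^{-t^2/8},
\]
which falls by $t^2/16+O(t^4)$. Hence $\J$ increases for small $t\ne0$.

For small $\lambda$, every maximizer is close to $\theta_0$ up to labels, by \eqref{eq:basic}, \eqref{eq:hellinger} and Lemma~\ref{lem:localize}. It thus has $a_1\ne a_2$ and $(b_1,b_2)\ne0$. Its reflection is another maximizer and is not a relabeling of it. This refutes (U).

\subsection{The Order and Identifiability Conditions}
\label{ex:order}
Fit $K=2$ components $\N(\mu,\Id)$ to a standard normal law in $\R^2$, with $\varphi=\|\mu\|^2$. Then $\J$ is invariant under rotations. Any maximizer has $\mu_1\ne\mu_2$ and so has infinitely many distinct rotations. Thus (U) can fail for $K>K_0$.

Identifiability of the components cannot replace Assumption~\ref{ass:pop}(ii) either. The equal mixture of $\mathrm{Bernoulli}(a)$ and $\mathrm{Bernoulli}(1-a)$ is the same law for all $a\in(0,\half)$, so $\J$ cannot single out $\theta_0$.

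\subsection{The Barrier Does Not Prevent Variance Collapse}
\label{ex:collapse}
Take the family $\N(\mu,\sigma^2)$ with $K\ge2$ and $\varphi=\alpha\mu^2+\beta\sigma^4$. Set $\mu_1=X_1$ and let $\sigma_1\downarrow0$, with everything else fixed. The first observation contributes at least $\log(1/\sigma_1)-O(1)$ to the log-likelihood, and the second component keeps the other contributions bounded below. The affinities involving the first component tend to zero, so $\RT$ stays bounded. Hence $\sup\J_n=\infty$ for every sample, and no maximizer exists.

When $\alpha,\beta>0$, adding $\log\log(e+\sigma^{-2})$ to $\varphi$ makes its sublevel sets compact and keeps it analytic, yet $\J_n$ still diverges along the same path. So coercivity cannot replace Assumption~\ref{ass:sample}(ii).

\subsection{The Default Schedule Is Not Efficient}
\label{ex:schedule}
Return to Section~\ref{ex:bias} with $\lambda_{\mathrm{sc}}=1$. There $g\ne0$, and Theorem~\ref{thm:sample} applies by Proposition~\ref{prop:gauss}. The default schedule of \citet{fokoue2026} is $\lambda_n=\sqrt{\log n/n}$. With this choice, \eqref{eq:expansion} gives $\sqrt n\|\hat\theta_n-\theta_0\|\to\infty$ in probability, contrary to the printed Theorem~2.

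\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Argument}
The original proof seeks compactness from the blow-up of the barriers and uniqueness from strict concavity at every separated parameter. However, the identity between the Hessian and the negative Fisher information is guaranteed only at the truth, and local concavity would not compare distant maxima in any case. That proof also omits the linear term of the penalty, which moves the maximizer. Its derivation of asymptotic normality uses $\lambda_n=o(n^{-1/2})$, which is not among its assumptions. Comparing each competitor with $\theta_0$ removes the need for any global information about curvature.

\subsection{Practical Recommendations}
For Gaussian components with unknown covariances, $\varphi$ should include a term such as $\tr\Sigma^{-1}$. For efficiency, the schedule should satisfy $n^{-1}\ll\lambda_n\ll n^{-1/2}$. When $\alpha,\beta,\gamma,\lambda_{\mathrm{sc}}>0$, $K=K_0$ and $\lambda_n=n^{-3/4}$, for instance, all the conclusions of the printed Theorem~2 hold.

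\subsection{Limitations}
\begin{enumerate}
\item We have not proved the printed theorems, which are false. Our hypotheses are sufficient, and we do not claim that they are the weakest possible. In particular, we do not treat models in which both alternatives of Assumption~\ref{ass:pop}(iv) fail.
\item Theorem~\ref{thm:sample} requires alternative (iv)(b). For $K>K_0$ it gives neither the existence of a maximizer nor a rate.
\item Our union bound uses the fact that TAMD penalizes large means. It does not reprove the theorem of \citet{chen2009}, whose penalty leaves the means free.
\item We do not examine the further claims of \citet{fokoue2026} on the iterative algorithm, misspecification, sieves and generalization.
\end{enumerate}

\section{Conclusion}
In a regular mixture of the right order, a small transcendental penalty preserves uniqueness of the population maximizer and displaces it by $-\lambda I^{-1}g+o(\lambda)$. Both facts follow from comparison with the truth and local convexity. The same displacement decides which schedules give an efficient estimator.

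\appendix

\section{Technical Proofs}
\label{app:proofs}

\subsection{Preliminary Lemmas}

\begin{lemma}[Close densities have close parameters]\label{lem:localize}
Suppose Assumption~\ref{ass:pop}(i), (ii), and let $\theta_m\in\Omega_K$ satisfy $\rho(\theta_m)\to1$. Suppose either that (iv)(a) holds and $\RT(\theta_m)$ is bounded, or that (iv)(b) holds. Then $G_{\theta_m}\to G_{\theta_0}$ weakly. If $K=K_0$, then $\theta_m\to\theta_0$ up to labels.
\end{lemma}

\begin{proof}
It suffices to find, within any subsequence, a further subsequence with these limits. We may thus assume $\pi_{mk}\to\pi_k\ge0$ for every $k$. By \eqref{eq:hellinger}, $\sqrt{p_{\theta_m}}\to\sqrt{p_0}$ in $L^2$, and so $p_{\theta_m}\to p_0$ in $L^1$.

If $\pi_k>0$, then $\eta_{mk}$ eventually stays in a compact subset of $\Theta$. Under (iv)(a) this follows from $\lambda_{\mathrm{sc}}\varphi(\eta_{mk})\le\RT(\theta_m)$. Under (iv)(b) it follows from
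\[
\sum_j\A(\eta_{mk},\eta_{0j})\ge\int\sqrt{f(\cdot;\eta_{mk})\,p_0}
=\int\sqrt{f(\cdot;\eta_{mk})\,p_{\theta_m}}+o(1)\ge\sqrt{\pi_{mk}}+o(1),
\]
where the middle step is the Cauchy--Schwarz inequality. So we may assume $\eta_{mk}\to\eta_k\in\Theta$ whenever $\pi_k>0$. By Scheff\'e's lemma, $p_{\theta_m}\to\sum_{\pi_k>0}\pi_kf(\cdot;\eta_k)$ in $L^1$. This limit is $p_0$, so (ii) gives $\sum_{\pi_k>0}\pi_k\delta_{\eta_k}=G_{\theta_0}$. If $K=K_0$, the right side has $K$ atoms. Then every $\pi_k$ is positive and the limit is a relabeling of $\theta_0$.
\end{proof}

In the next lemma the index $t$ stands for either $\lambda\downarrow0$ or $n\to\infty$.

\begin{lemma}[Minimization on one ball]\label{lem:ball}
Suppose Assumption~\ref{ass:pop}(i), (iii). Let $F_t:\Omega_K\to(-\infty,\infty]$ be invariant under relabeling and satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item On a fixed neighborhood of $\theta_0$, $F_t$ is $C^2$ and $\nabla^2F_t\to\nabla^2D$ uniformly.
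\item For each neighborhood $U$ of $\theta_0$, eventually every $\theta$ with $F_t(\theta)\le F_t(\theta_0)$ has a relabeling in $U$.
\end{enumerate}
Then eventually $F_t$ has a unique minimizer $\theta_t$ up to labels. With a suitable labeling, $\theta_t\to\theta_0$ and $\theta_t-\theta_0=-H_t^{-1}\nabla F_t(\theta_0)$, where $H_t\succ0$ and $H_t\to I$.
\end{lemma}

\begin{proof}
Choose a small closed ball $B$ about $\theta_0$ on which $\nabla^2D\succ0$. By (a), eventually $\nabla^2F_t\succ0$ on $B$, so $F_t$ has exactly one minimizer $\theta_t$ over $B$. Let $U\subset B$ be any neighborhood of $\theta_0$. Since $F_t(\theta_t)\le F_t(\theta_0)$, condition (b) shows that eventually every $\theta$ with $F_t(\theta)\le F_t(\theta_t)$ has a relabeling in $U$. That relabeling must be $\theta_t$. Hence $\theta_t$ is the unique global minimizer up to labels, and $\theta_t\to\theta_0$. In particular $\theta_t$ is eventually interior to $B$, and
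\[
0=\nabla F_t(\theta_t)=\nabla F_t(\theta_0)+H_t(\theta_t-\theta_0),\qquad
H_t=\int_0^1\nabla^2F_t\bigl(\theta_0+r(\theta_t-\theta_0)\bigr)\,dr\to I.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop} (Population Identifiability)}

\begin{proof}
Maximizing $\J$ is the same as minimizing $F_\lambda=D+\lambda\RT$. Condition (a) of Lemma~\ref{lem:ball} is immediate. For (b), let $\lambda_m\to0$ and $F_{\lambda_m}(\theta_m)\le F_{\lambda_m}(\theta_0)$. This is \eqref{eq:basic}, so $\RT(\theta_m)\le\RT(\theta_0)$ and $D(\theta_m)\to0$. By \eqref{eq:hellinger} and Lemma~\ref{lem:localize}, $\theta_m\to\theta_0$ up to labels, which proves (b). Since $\theta_0$ minimizes $D$, we have $\nabla F_\lambda(\theta_0)=\lambda g$. Lemma~\ref{lem:ball} now gives existence, uniqueness and $\theta_\lambda-\theta_0=-\lambda H_\lambda^{-1}g$ with $H_\lambda\to I$. Both remaining assertions follow from this identity.
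\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample} (Consistency and Asymptotics)}

\begin{proof}
Maximizing $\J_n$ is almost surely the same as minimizing
\[
F_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_0(X_i)}{p_\theta(X_i)}+\lambda_n\RT(\theta).
\]

\textbf{Step 1: A union bound.} Fix $\delta\in(0,\half)$. We show that almost surely, for all large $n$ and all $\theta\in\Omega_K$,
\begin{equation}\label{eq:union}
F_n(\theta)\le\delta\quad\Longrightarrow\quad\rho(\theta)>1-2\delta.
\end{equation}
For $m\ge1$ let $S_m=\{\theta:m-1\le\RT(\theta)<m,\ \rho(\theta)\le1-2\delta\}$. Choose $\varepsilon>0$ with $(1+\varepsilon)^2\le1+\delta^2$. Given $\theta\in S_m$, replace each component by its envelope from Assumption~\ref{ass:sample}(ii), and round each weight up to a multiple of $\varepsilon/K$. This gives a function $u\ge p_\theta$ with $\int u\le1+\delta^2$. At most $\lceil K/\varepsilon\rceil^Ke^{Kcm}\le e^{c'm}$ functions arise in this way, with $c'$ independent of $m$. By Cauchy--Schwarz, each of them satisfies
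\[
\E\sqrt{u(X)/p_0(X)}\le\rho(\theta)+\int\sqrt{(u-p_\theta)p_0}\le1-\delta\le e^{-\delta}.
\]
If $\theta\in S_m$ and $F_n(\theta)\le\delta$, then its function $u$ obeys
\[
\prod_{i=1}^n\sqrt{u(X_i)/p_0(X_i)}\ge e^{n\lambda_n(m-1)/2-n\delta/2}.
\]
By Markov's inequality, the failure of \eqref{eq:union} is therefore contained in an event of probability at most
\[
e^{-n\delta/2}\sum_{m\ge1}e^{c'm-n\lambda_n(m-1)/2}\le2e^{c'}e^{-n\delta/2}
\]
as soon as $n\lambda_n\ge2c'+2$. The Borel--Cantelli lemma proves the claim, simultaneously for all rational $\delta$.

\textbf{Step 2: Consistency.} For each $r\in(0,1)$ there is $\theta'\in\Omega_K$ with $p_{\theta'}\ge(1-r)p_0$. Take $\theta_0$ itself if $K=K_0$, and otherwise multiply the true weights by $1-r$ and spread the mass $r$ over $K-K_0$ new distinct components. Then $F_n(\hat\theta_n)\le-\log(1-r)+\lambda_n\RT(\theta')$. Since $r$ is arbitrary, $\limsup_nF_n(\hat\theta_n)\le0$. Step~1 gives $\rho(\hat\theta_n)\to1$, and Lemma~\ref{lem:localize} proves part (a).

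\textbf{Step 3: The limit law.} Now $K=K_0$ and $F_n(\theta_0)=\lambda_n\RT(\theta_0)\to0$. Step~1 and Lemma~\ref{lem:localize} thus give condition (b) of Lemma~\ref{lem:ball} almost surely. For condition (a) we use the uniform strong law: averages of i.i.d.\ continuous random functions on a compact subset of Euclidean space, with an integrable envelope, converge uniformly to their mean almost surely \citep{jennrich1969}. We apply it to $-\nabla^2\log p_\theta(X_i)$, whose mean is $\nabla^2D(\theta)$ by dominated convergence, and note that $\lambda_n\nabla^2\RT\to0$ uniformly near $\theta_0$. Lemma~\ref{lem:ball} yields existence, uniqueness and \eqref{eq:expansion}.

The stated limit law follows from the central limit theorem and Slutsky's lemma. Conversely, suppose that the centered limit holds. By \eqref{eq:expansion} the deterministic sequence $\sqrt n\lambda_ng$ is tight, hence bounded. Each of its limit points $v$ satisfies $\N(-I^{-1}v,I^{-1})=\N(0,I^{-1})$, so $v=0$.
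\end{proof}

\subsection{Gaussian Calculations}
\label{app:gauss}

\begin{lemma}[Independence over polynomials]\label{lem:indep}
If the pairs $(\mu_k,\Sigma_k)$ are distinct and finitely many polynomials $Q_k$ satisfy $\sum_kQ_k(x)f(x;\mu_k,\Sigma_k)=0$ almost everywhere, then every $Q_k$ is zero.
\end{lemma}

\begin{proof}
By continuity the identity holds everywhere. Discard the zero polynomials and suppose that some remain. Outside the zero sets of finitely many nonzero polynomials, choose $v\in\R^q$ such that all $Q_k(v)\ne0$ and the pairs $(a_k,b_k)=(v^\top\Sigma_k^{-1}v,\,v^\top\Sigma_k^{-1}\mu_k)$ are distinct. Along $x=tv$, the $k$th term is a nonzero polynomial in $t$ times $e^{-a_kt^2/2+b_kt}$. Among the terms with least $a_k$, take the one with greatest $b_k$. It dominates all the others as $t\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
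\textbf{(a)} Condition (i) is clear, and (ii) is Lemma~\ref{lem:indep} with constant $Q_k$. For (iv)(b), make an affine change of $x$ so that $\eta_{0j}=(0,\Id)$. In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $s_1,\dots,s_q$,
\[
\A\bigl((\mu,\Sigma),(0,\Id)\bigr)=\prod_{l=1}^q\Bigl(\frac{2\sqrt{s_l}}{1+s_l}\Bigr)^{1/2}\exp\Bigl(-\frac{\mu_l^2}{4(1+s_l)}\Bigr).
\]
Every factor is at most one. A positive lower bound on $\A$ therefore confines each $s_l$ to a compact subset of $(0,\infty)$, and then bounds $\mu$.

\textbf{(b)} The Gaussian affinity is smooth and is below one for distinct components, so $\RT$ is smooth near $\theta_0$. Each $\theta$-derivative of $\pi_kf(x;\eta_k)$ equals $\pi_kf(x;\eta_k)$ times a polynomial in $x$ with coefficients continuous in $\theta$. Since $\pi_kf(x;\eta_k)\le p_\theta(x)$, each derivative of $\log p_\theta(x)$ is bounded by a polynomial in $\|x\|$, locally uniformly in $\theta$. This is true even where components coincide. We may thus differentiate both $D$ and $\int p_\theta=1$ under the integral sign, which gives $\E s=0$ and $\nabla^2D(\theta_0)=\E ss^\top$.

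Suppose a direction $(\dot\pi_k,\dot\mu_k,\dot\Sigma_k)_{k\le K}$ lies in the kernel of this matrix. The derivative of $p_\theta$ at $\theta_0$ in that direction then vanishes almost everywhere. It equals $\sum_kQ_kf(\cdot;\mu_k,\Sigma_k)$, where, with $y=\Sigma_k^{-1}(x-\mu_k)$,
\[
Q_k=\dot\pi_k+\pi_k\Bigl(\dot\mu_k^\top y+\half y^\top\dot\Sigma_ky-\half\tr(\Sigma_k^{-1}\dot\Sigma_k)\Bigr).
\]
By Lemma~\ref{lem:indep}, each $Q_k$ is zero. Its quadratic, linear and constant terms in $y$ give in turn $\dot\Sigma_k=0$, $\dot\mu_k=0$ and $\dot\pi_k=0$. Hence $I\succ0$.

\textbf{(c)} On $\{\lambda_{\mathrm{sc}}\varphi\le m\}$ we have $\|\mu\|\le M$ and $M^{-1}\Id\preceq\Sigma\preceq M\,\Id$, where $M=Cm$ for a constant $C\ge1$. Fix $t\in(0,1)$ and take a Euclidean $(t/M)$-net within this set. It needs at most $(C'M^2/t)^d$ points, where $d=q+q(q+1)/2$. The net point $(\mu',\Sigma')$ nearest to $(\mu,\Sigma)$ satisfies
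\[
(1+t)^{-1}\Sigma'\preceq\Sigma\preceq(1+t)\Sigma',\qquad\|(\Sigma')^{-1/2}(\mu-\mu')\|\le t.
\]
Use affine coordinates in which $(\mu',\Sigma')=(0,\Id)$. Then $(\det\Sigma)^{-1/2}\le(1+t)^{q/2}$. The inequality $\|x\|^2\le(1+t)\|x-\mu\|^2+(1+t^{-1})\|\mu\|^2$ gives
\[
(x-\mu)^\top\Sigma^{-1}(x-\mu)\ge\frac{\|x-\mu\|^2}{1+t}\ge\frac{\|x\|^2}{(1+t)^2}-t.
\]
Consequently, in any affine coordinates,
\[
f(x;\mu,\Sigma)\le(1+t)^{3q/2}e^{t/2}\,f\bigl(x;\mu',(1+t)^2\Sigma'\bigr).
\]
Choose $t$, independently of $m$, so that the constant is at most $1+\varepsilon$. The number of these envelopes is bounded by a polynomial in $m$, and hence by $e^{cm}$ for a suitable $c$.

For the location family, the same three arguments apply with $\Sigma$ held fixed.
\end{proof}

\end{document}
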